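# On the acceleration of steepest descent by prescribed over-relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying the Cauchy step length by a factor between 0 and 2 keeps steepest descent monotone on quadratics, and experiments suggest that varying the factor makes it much faster. We show that one explicit deterministic sequence of factors in $(1,2)$, the same for all problems, gives the method the complexity order of conjugate gradients. On every strictly convex quadratic, in exact arithmetic, the error in the objective is reduced by a factor $\varepsilon$ within $O(\sqrt\kappa\,\log(2\kappa/(\omega\varepsilon)))$ iterations. Here $\kappa$ is the condition number, and $\omega$ is the fraction of the squared norm of the initial gradient carried by the largest eigenvalue present in it. The method uses no eigenvalue estimates, no earlier iterates and no randomness. We also consider smooth strongly convex functions whose Hessian is Lipschitz continuous near the minimizer. With exact line searches, more slowly growing cycles of factors and a descent safeguard, the asymptotic convergence factor is at most $\exp(-c/\sqrt\kappa)$, where $\kappa$ refers to the Hessian at the minimizer and $c>0$ is absolute.

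*Keywords:* steepest descent methods, over-relaxation, quadratic optimization, monotone gradient methods, acceleration.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx-b^Tx, \tag{1.1}$$

with $A$ symmetric positive definite and condition number $\kappa$. The relaxed steepest descent methods have the form

$$x_{k+1}=x_k-\theta_k\alpha_k^{SD}g_k,\qquad g_k=\nabla f(x_k),\qquad \alpha_k^{SD}=\frac{g_k^Tg_k}{g_k^TAg_k}. \tag{1.2}$$

The choice $\theta_k=1$ is the steepest descent (SD) method of Cauchy (1847). Its gradients end up alternating between two directions (Akaike (1959); Nocedal *et al.* (2002)), and its worst-case iteration count is proportional to $\kappa$. The conjugate gradient (CG) method needs a number proportional to $\sqrt\kappa$.

Raydan & Svaiter (2002) broke the alternation by drawing $\theta_k$ at random from $[0,2]$. De Asmundis *et al.* (2013) showed that the double Cauchy step, $\theta_k=2$, aligns the gradient with the dominant eigenvector of $A$. They obtained speedups by inserting double steps among Cauchy steps, and by drawing $\theta_k$ from $[0.8,2]$. On this numerical evidence they argued for over-relaxation, and they raised the prospect of fast monotone methods for non-quadratic functions. Related experiments and dynamical analyses appear in Pronzato *et al.* (2000), Dai & Yuan (2003) and van den Doel & Ascher (2012).

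This raises a basic question: can factors fixed in advance, with no information about the problem, change the order of the method from $\kappa$ to $\sqrt\kappa$?

A constant factor $\theta\in(0,2)$ cannot. For large $\kappa$ there is a starting point from which all its steps have length $2/(\lambda_{\max}+\lambda_{\min})$, so the gradient contracts by $(\kappa-1)/(\kappa+1)$. The method of Barzilai & Borwein (1988) has equally slow trajectories for every $A$ (Li & Sun (2021); see Yang & Yuan (2026) for its sharp worst-case rate). The order $\sqrt\kappa$ is reached by Chebyshev steps (Young (1953)) and by their random and adaptive relatives (Pronzato & Zhigljavsky (2011); Gonzaga (2016); Kalousek (2017)). These methods place their steps by using the ends of the spectrum, either given or estimated during the run. We know of no earlier bound of this order for a prescribed deterministic sequence in (1.2).

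We answer the question affirmatively, using over-relaxation only. Our factors are $\theta_k=2/(1+\tau_k)$, where $\tau_k$ runs through cycles. The cycle with parameter $N$ consists of the $6N$ numbers

$$\underbrace{\tfrac12,\dots,\tfrac12}_{4N},\ s_N,\ 1-s_N,\ s_{N-1},\ 1-s_{N-1},\ \dots,\ s_1,\ 1-s_1,\qquad s_l=\frac{l^2}{2N^2}. \tag{1.3}$$

Towards the end of a cycle, steps close to the double Cauchy step alternate with steps close to the Cauchy step. For $N=1,2,4,\dots$ we prove that, in exact arithmetic,

$$f(x_k)-f(x^*)\le \frac{C\kappa}{\omega}\,e^{-ck/\sqrt\kappa}\,\big(f(x_0)-f(x^*)\big). \tag{1.4}$$

Here $x^*$ is the minimizer, $C,c>0$ are absolute constants, and $\omega$ is the initial weight of the largest eigenvalue, defined below. The bound involves neither the dimension nor any spectral gap.

The idea is to control the zigzag instead of destroying it. As long as progress is slow, over-relaxation forces the reciprocal step lengths to follow $\tau_k\lambda_{\max}$, although $\lambda_{\max}$ is never estimated. The method therefore carries out a Chebyshev-like iteration, and this makes prolonged slow progress impossible.

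Section 2 gives two general properties of (1.2). Section 3 introduces the method and the estimates behind it. Section 4 proves (1.4), together with a bound independent of $\kappa$. Section 5 treats non-quadratic functions and discusses the limits of the analysis.

We denote by $\lambda_1$ and $\lambda_n$ the largest and smallest eigenvalues of $A$, and we set $E_k=f(x_k)-f(x^*)$. Following Akaike, we let $\nu_k$ be the probability measure that assigns to each eigenvalue the fraction of $\|g_k\|^2$ lying in its eigenspace. We write $q_k=\nu_k(\{\lambda_1\})$.

**ASSUMPTION 1** The starting point satisfies $g_0\ne0$ and $\omega:=q_0>0$.

The second condition excludes no starting point. If it fails, we restrict $A$ to the eigenspaces present in $g_0$, which does not increase $\kappa$.

## 2. The over-relaxed gradient method

Let $m_k=1/\alpha_k^{SD}$, and let $\beta_k=m_k/\theta_k$ be the reciprocal step length. Then $m_k=\int\lambda\,d\nu_k$ and

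$$g_k=P_k(A)g_0,\qquad P_k(\lambda)=\prod_{j<k}\Big(1-\frac{\lambda}{\beta_j}\Big). \tag{2.1}$$

In particular, $\nu_{k+1}$ is proportional to $(\lambda-\beta_k)^2\nu_k$. Since $g_{k+1}^Tg_k=(1-\theta_k)\|g_k\|^2$, no gradient vanishes if all $\theta_k>1$. We also recall that

$$2\lambda_nE_k\le\|g_k\|^2\le2\lambda_1E_k. \tag{2.2}$$

The following facts are well known.

**PROPOSITION 2.1** If $0<\theta_k<2$, then $E_{k+1}<E_k$ and $\|x_{k+1}-x^*\|\le\|x_k-x^*\|$.

*Proof.* We have $E_k-E_{k+1}=\theta_k(2-\theta_k)\|g_k\|^2/(2m_k)$. With $v=x_k-x^*$, the Cauchy–Schwarz inequality gives $\alpha_k^{SD}\le v^TAv/\|Av\|^2$. The distance to $x^*$ does not increase for step lengths up to twice this ratio. □

The next proposition shows that over-relaxation cannot lose the dominant eigencomponent quickly. It uses the identity

$$\frac{(1-\alpha\lambda)^2-(1-\alpha t)^2}{t-\lambda}=\alpha(2-\alpha\lambda-\alpha t), \tag{2.3}$$

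which is familiar from Christoffel transformations of Stieltjes functions.

**PROPOSITION 2.2** Suppose that $\theta_j>1$ for $j<k$, and let $S_k=\sum_{j<k}\theta_j/(\theta_j-1)$. Then

$$q_k\ge\frac{\omega}{e^2(1+S_k)}.$$

*Proof.* We may assume $k\ge1$ and, by scaling, $\lambda_1=1$. Set $t=1+1/S_k$ and $F_j=g_j^T(tI-A)^{-1}g_j$. By (2.3), with $\alpha=1/\beta_j$,

$$F_{j+1}-(1-\alpha t)^2F_j=\alpha(2-\theta_j-\alpha t)\|g_j\|^2\le0,$$

because $\alpha\ge\theta_j>1$. Hence

$$\|g_k\|^2/t\le F_k\le P_k(t)^2F_0\le P_k(t)^2S_k\|g_0\|^2.$$

Moreover $1-\beta_j\ge(\theta_j-1)/\theta_j$, so

$$\Big|\frac{P_k(t)}{P_k(1)}\Big|=\prod_{j<k}\Big(1+\frac{t-1}{1-\beta_j}\Big)\le e.$$

Thus $\|g_k\|^2\le e^2(1+S_k)P_k(1)^2\|g_0\|^2$. The claim follows from $q_k\|g_k\|^2=\omega P_k(1)^2\|g_0\|^2$. □

## 3. A new relaxed steepest descent method

We call the following method SDO (SD with over-relaxation). Its cycle parameters $N_1,N_2,\dots$ are prescribed positive integers.

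```
ALGORITHM 1 (SDO)
choose x_0;  k ← 0
for N = N_1, N_2, ...
    for τ running through the list (1.3)
        θ_k ← 2/(1+τ)
        x_{k+1} ← x_k − θ_k α_k^SD g_k;  k ← k+1
    endfor
endfor
```

To explain the factors, scale $A$ so that $\lambda_1=1$, and put

$$z_k=\frac{m_k}{1-m_k},\qquad \rho_k=\frac{1-\beta_k}{\beta_k},\qquad \zeta(\tau)=\frac{2\tau}{1-\tau},\qquad \eta_k=\log\frac{z_k}{\zeta(\tau_k)}.$$

Since $\rho_k=\theta_k(1+1/z_k)-1$, direct substitution gives, with $\tau=\tau_k$,

$$\rho_k=\frac{1-\tau}{\tau}\cdot\frac{\tau+e^{-\eta_k}}{1+\tau},\qquad z_k\rho_k^2=\zeta(1-\tau)\,e^{\Phi_\tau(\eta_k)}, \tag{3.1}$$

where

$$\Phi_\tau(\eta)=2\log\frac{\tau e^{\eta/2}+e^{-\eta/2}}{1+\tau},\qquad \Phi_\tau(0)=0,\qquad \Phi_\tau'(\eta)=\frac{\tau e^\eta-1}{\tau e^\eta+1}. \tag{3.2}$$

In the limiting case of a measure supported on $\{0,1\}$, we have $z_{k+1}=z_k\rho_k^2$. If $\eta_k=0$, then $\beta_k=\tau$, and the new gradient is exactly the one needed for the node $1-\tau$. Since $|\Phi_\tau'|<1$, deviations from this pattern shrink. The next result extends this to measures concentrated near 0 and 1.

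**PROPOSITION 3.1** There are absolute constants $\delta_0\in(0,1)$ and $K\ge1$ with the following property. Let $\lambda_1=1$, $\tau=\tau_k$, $s=\min\{\tau,1-\tau\}$ and $|\eta_k|\le1/4$. Then

$$\Big|\log\frac{\beta_k}{\tau}\Big|\le|\eta_k|,\qquad\Big|\log\frac{1-\beta_k}{1-\tau}\Big|\le|\eta_k|. \tag{3.3}$$

Suppose also that $0<d\le\delta_0s$ and $\nu_k((d,1-d))\le ds$. Then

$$\Big|\log\frac{z_{k+1}}{\zeta(1-\tau)}\Big|\le\frac{Kd}{s}+\begin{cases}|\eta_k|&\text{if }\tau<1/2,\\ |\eta_k|/2&\text{if }\tau\ge1/2.\end{cases} \tag{3.4}$$

If in addition $\tau\le1/2$, then $\nu_k([0,d])\ge1/4$.

*Proof.* We drop the index $k$. By (3.1), the ratio of $\rho$ to $(1-\tau)/\tau$ lies between $1$ and $e^{-\eta}$. Since $\beta=1/(1+\rho)$ and $1-\beta=1/(1+1/\rho)$, this gives (3.3). Thus $\beta$ is comparable with $\tau$, and $1-\beta$ with $1-\tau$, up to absolute factors. The same is true of $m$ and $1-m$, because $z=e^\eta\zeta(\tau)$.

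Put $\delta=d/s$. The hypothesis on $\nu$ gives

$$|\nu([1-d,1])-m|\le2d,\qquad|\nu([0,d])-(1-m)|\le2d. \tag{3.5}$$

Consider $U=\int\lambda(\lambda-\beta)^2d\nu$. The interval $[1-d,1]$ contributes $m(1-\beta)^2(1+O(\delta))$, a quantity of order $\tau(1-\tau)^2\ge s^2/2$. The interval $[0,d]$ contributes $O(d\tau^2(1-\tau))$, and the rest contributes at most $ds$. Both are $O(\delta)$ times the first contribution. Hence $U=m(1-\beta)^2(1+O(\delta))$.

Exchanging $\lambda$ and $1-\lambda$ gives

$$V=\int(1-\lambda)(\lambda-\beta)^2d\nu=(1-m)\beta^2(1+O(\delta)).$$

Therefore $z_{k+1}=U/V=z\rho^2(1+O(\delta))$. For small $\delta_0$, (3.4) now follows from (3.1) and (3.2). Indeed $|\Phi_\tau'|<1$ everywhere, and $|\Phi_\tau'|\le1/2$ on $[-1/4,1/4]$ if $\tau\ge1/2$.

Finally, $\tau\le1/2$ implies $1-m\ge1/(1+2e^{1/4})>0.28$. The last assertion follows from (3.5) if $\delta_0\le1/50$. □

The nodes $s_l$ are proportional to the zeros of $\sin(\pi\sqrt\lambda)/\sqrt\lambda$, and they play the role of Chebyshev nodes near an endpoint. We need a bound that survives when they are displaced. We shall use the inequality

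$$|1-t|\le e^{-t},\qquad 0\le t\le5/4. \tag{3.6}$$

**PROPOSITION 3.2** Let $D\ge1$, and let $j,N$ be integers with $50D\le j\le N$. If $|u_l-l|\le D$ for $j<l\le N$, then, for $0\le\xi\le N$,

$$\prod_{l=j+1}^N\Big|1-\frac{\xi^2}{u_l^2}\Big|\le\exp\Big(\frac{2\xi^2}{N}-\frac12\min\Big\{\frac{\xi^2}{j},\,j\Big\}\Big).$$

*Proof.* If $\xi\le j$, then (3.6) applies to every factor, and it suffices to note that

$$\sum_{l=j+1}^Nu_l^{-2}\ge\frac1{j+1+D}-\frac1{N+1+D}\ge\frac1{2j}-\frac1N.$$

Now let $r=\xi/j>1$, and define

$$h(u)=\log|1-\xi^2/u^2|,\qquad H(u)=\max\{h(u),-\log(10r)\}.$$

The substitution $t=1-\xi^2/u^2$, for which $du\le\xi\,dt$ on $|t|\le1/10$, gives

$$\int_0^\infty(H-h)\,du\le\xi\int_{|t|\le1/(10r)}\log\frac1{10r|t|}\,dt=\frac j5.$$

The function $H$ decreases to $-\log(10r)$ and then increases to 0. Its total variation on $[j/2,\infty)$ is therefore at most

$$\log(4r^2)+2\log(10r)\le4\log r+6.$$

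Each $H(u_l)$ exceeds $\int_{l-1}^lH$ by at most the variation of $H$ on $[l-1-D,\,l+D]$. No point belongs to more than $2D+2\le4D$ of these intervals. Consequently

$$\sum_{l=j+1}^Nh(u_l)\le I(N)-I(j)+\frac j5+4D(4\log r+6), \tag{3.7}$$

where

$$I(u)=\int_0^uh=(u+\xi)\log(u+\xi)+(u-\xi)\log|u-\xi|-2u\log u.$$

With $t=\xi/N\le1$, we have

$$I(N)=N\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]\le2\xi^2/N.$$

Also $I(j)/j=(r+1)\log(r+1)-(r-1)\log(r-1)$. This function of $r$ equals $2\log2$ at $r=1$ and has derivative at least $2/r$. Hence $I(j)\ge j(2\log2+2\log r)$. Since $D\le j/50$, the right-hand side of (3.7) is at most $2\xi^2/N-j/2$. □

## 4. Convergence on quadratic problems

The main step is to show that a cycle either reduces the gradient substantially or exposes very small eigenvalues.

**PROPOSITION 4.1** There is an absolute constant $C_*\ge1$ with the following property. Consider one cycle of SDO with parameter $N$, and number its gradients $g_0,\dots,g_{6N}$. Suppose that

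$$\Lambda\ge\max\{1,\ \log N,\ \log(1/q_0)\},\qquad N\ge C_*\Lambda.$$

Then, for some $k\le6N$, at least one of the following holds:

1. $\|g_k\|^2\le e^{-\Lambda}\|g_0\|^2$;
2. $\nu_k\big([0,(C_*\Lambda/N)^2\lambda_1]\big)\ge1/4$.

*Proof.* Scale $A$ so that $\lambda_1=1$, and suppose that the first alternative fails for every $k\le6N$. All $\beta_k$ lie in $(0,1)$.

*Step 1: concentration.* Since $q_0P_k(1)^2\|g_0\|^2\le\|g_k\|^2$, we have

$$\|g_0\|^2\le e^\Lambda\|g_k\|^2,\qquad P_k(1)^2\|g_0\|^2\le e^\Lambda\|g_k\|^2. \tag{4.1}$$

Define

$$Q_k(\lambda)=\frac{P_k(1-\lambda)}{P_k(1)}=\prod_{j<k}\Big(1-\frac{\lambda}{1-\beta_j}\Big),\qquad\Pi_k=\max\{|P_k|,|Q_k|\}.$$

We use the first inequality in (4.1) for eigenvalues up to $1/2$, and the second for the others. This gives, for $0<d<1/2$,

$$\nu_k((d,1-d))\le2e^\Lambda\sup_{d<\lambda\le1/2}\Pi_k(\lambda)^2. \tag{4.2}$$

*Step 2: the first $4N$ iterations.* Here $\theta_k=4/3$ and $\rho_k\ge1/3$. From $\lambda^2\le\lambda$ we obtain

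$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\le1-\frac{2m_k}{\beta_k}+\frac{m_k}{\beta_k^2}=1+\frac43(\rho_k-1).$$

Let $\varphi(\rho)=\frac43\log\rho-\log\big(1+\frac43(\rho-1)\big)$ and $\Gamma=\|g_{4N}\|^2/\|g_0\|^2$. Since $|P_{4N}(1)|=\prod_{k<4N}\rho_k$, (4.1) yields

$$\sum_{k<4N}\varphi(\rho_k)\le\frac43\log|P_{4N}(1)|-\log\Gamma\le\frac23\Lambda-\frac13\log\Gamma\le\Lambda. \tag{4.3}$$

As a function of $\log\rho$, $\varphi$ is strictly convex, with minimum 0 at $\rho=1$. Hence there is an absolute $c_0>0$ such that $\varphi(\rho)\ge c_0|\log\rho|$ whenever $|\log\rho|>1/20$.

Call a step *regular* if $|\log\rho_k|\le1/20$. By (4.3), the sum of $|\log\rho_k|$ over the irregular steps is at most $\Lambda/c_0$. There are therefore at most $20\Lambda/c_0$ of them.

Let $0\le\lambda\le1/2$. By (3.6), a regular step multiplies each of $|P_k(\lambda)|$ and $|Q_k(\lambda)|$ by at most $e^{-\lambda}$. Any step multiplies them by at most $\max\{\rho_k,1/\rho_k\}$. With $C_0=11/c_0$, it follows that

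$$\log\Pi_k(\lambda)\le C_0\Lambda-k\lambda,\qquad k\le4N. \tag{4.4}$$

We now fix the remaining constants. With $K$ and $\delta_0$ from Proposition 3.1, set

$$C_1=2C_0+20,\qquad B=(KC_1+6)\Lambda,\qquad D=5B,\qquad J=\lceil\max\{50D,\ C_1\Lambda/\delta_0\}\rceil+1.$$

Choose an absolute $C_*\ge C_1$ such that $J\le C_*\Lambda$. Then $J\le N$. For $J\le l\le N$, put

$$d_l=\frac{C_1\Lambda l}{2N^2},\qquad\text{so that}\qquad\frac{d_l}{s_l}=\frac{C_1\Lambda}{l}\le\delta_0.$$

By (4.2) and $\Lambda\ge\log N$,

$$\log\Pi_k\le-10\Lambda\ \text{ on }(d_l,1/2]\quad\Longrightarrow\quad\nu_k((d_l,1-d_l))\le2N^{-19}\le d_ls_l. \tag{4.5}$$

By (4.4), the premise holds with $l=N$ whenever $2N\le k\le4N$.

Since $N>2C_0\Lambda>20\Lambda/c_0$, some step $k_0\in[2N,3N)$ is regular. At that step, $e^{-\eta_{k_0}}=(3\rho_{k_0}-1)/2$ by (3.1), so $|\eta_{k_0}|\le1/4$. Proposition 3.1, with $\tau=s_N=1/2$, now gives inductively

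$$|\eta_{k+1}|\le|\eta_k|/2+B/N\le1/4,\qquad k_0\le k<4N.$$

Therefore

$$|\eta_{4N}|\le2^{-N}+2B/N\le4B/N. \tag{4.6}$$

*Step 3: the pairs of iterations.* Let pair $l$ be the two steps with nodes $s_l$ and $1-s_l$. We claim that, for $l=N,N-1,\dots,J$,

$$|\eta|\le4B/l\ \text{ at the first step of pair }l,\qquad|\eta|\le5B/l\ \text{ at its second step}. \tag{4.7}$$

The first of these inequalities for $l=N$ is (4.6). Suppose that (4.7) holds up to and including a step $k$ of pair $l$. We verify the premise of (4.5) for $\Pi_k$.

Consider a step already taken in a pair $i\ge l$. It has $|\eta|\le D/i\le1/50$, so (3.3) applies.

- If it is a first step, then $\beta=u_i^2/(2N^2)$ with $|u_i-i|\le i(e^{D/(2i)}-1)\le D$. Moreover $1-\beta>1/4$, so its factor in $Q_k$ has modulus at most 1 on $[0,1/2]$.
- If it is a second step, the same statements hold with $\beta$ and $1-\beta$ exchanged, and with $P_k$ in place of $Q_k$.

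Write $\lambda=\xi^2/(2N^2)$, with $0\le\xi\le N$. We may apply Proposition 3.2 to the remaining factors of $P_k$ and of $Q_k$ that come from the pairs, in each case with $j=l$ or $j=l-1$. The term $2\xi^2/N=4N\lambda$ in that proposition is cancelled by (4.4) at $k=4N$. Hence

$$\log\Pi_k(\lambda)\le C_0\Lambda-\tfrac12\min\{\xi^2/l,\ l-1\}.$$

If $\lambda>d_l$, both entries of the minimum are at least $C_1\Lambda$. Thus $\log\Pi_k(\lambda)\le-10\Lambda$, and (4.5) allows us to apply Proposition 3.1 with $d=d_l$ and $s=s_l$.

If $k$ is the first step of pair $l$, we obtain

$$|\eta_{k+1}|\le\frac{4B+KC_1\Lambda}{l}\le\frac{5B}{l}.$$

If it is the second step, the next node is $s_{l-1}$, and

$$0\le\log\frac{\zeta(s_l)}{\zeta(s_{l-1})}=2\log\frac{l}{l-1}+\log\frac{1-s_{l-1}}{1-s_l}\le\frac6l.$$

Since $1-s_l\ge1/2$, (3.4) gives

$$|\eta_{k+1}|\le\frac{5B}{2l}+\frac{KC_1\Lambda+6}{l}\le\frac{4B}{l-1}.$$

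This proves (4.7).

At the first step of pair $J$, the last assertion of Proposition 3.1 gives $\nu_k([0,d_J])\ge1/4$. Since $d_J\le(C_*\Lambda/N)^2$, the second alternative holds. □

**THEOREM 4.2** There are absolute constants $C,c>0$ such that the following holds. Apply SDO with $N_i=2^{i-1}$ to Problem (1.1), under Assumption 1. Then $E_k$ is strictly decreasing and, for all $k\ge1$,

$$E_k\le\frac{C\kappa}{\omega}\,e^{-ck/\sqrt\kappa}E_0, \tag{4.8}$$

$$E_k\le C\lambda_1\|x_0-x^*\|^2\,\frac{\log^2(2k/\omega)}{k^2}. \tag{4.9}$$

*Proof.* Monotonicity follows from Proposition 2.1. For $k<6$, both bounds follow from it by enlarging $C$. For $k\ge6$, let $N$ be the parameter of the last completed cycle. That cycle ends at iteration $6(2N-1)$, so $k/24<N\le k$.

Since $\theta/(\theta-1)=2/(1-\tau)$, a cycle with parameter $M$ contributes at most

$$20M+4M^2\sum_{l\ge1}l^{-2}\le27M^2$$

to the sum in Proposition 2.2. The cycles preceding ours therefore contribute at most $9N^2$ in total. At the start of our cycle, the weight of $\lambda_1$ is thus at least $\omega/(74N^2)$. Hence Proposition 4.1 applies whenever

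$$\Lambda\ge\log(74N^2/\omega),\qquad N\ge C_*\Lambda. \tag{4.10}$$

To prove (4.8), take $\Lambda=N/(2C_*\sqrt\kappa)$ and $C_2=296\,e\,C_*^2$. Suppose first that $\Lambda\ge2\log(C_2\kappa/\omega)$. Since $2\log\Lambda\le\Lambda/2+1$, condition (4.10) holds. The second alternative of Proposition 4.1 is impossible, because $(C_*\Lambda/N)^2\lambda_1=\lambda_n/4$. The first alternative, (2.2) and monotonicity give $E_k\le\kappa e^{-\Lambda}E_0$. In particular,

$$E_k\le(C_2\kappa/\omega)\,e^{-\Lambda/2}E_0.$$

If $\Lambda<2\log(C_2\kappa/\omega)$, this inequality follows from monotonicity alone. As $N>k/24$, we obtain (4.8).

To prove (4.9), take $\Lambda=4\log(74N/\omega)$ and $R=\|x_0-x^*\|$. If $N<C_*\Lambda$, the bound $E_k\le\lambda_1R^2/2$ suffices. Otherwise (4.10) holds. By Proposition 2.1, every iterate is within distance $R$ of $x^*$. The two alternatives therefore give an iterate $x_j$ of the cycle with, respectively,

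$$\|g_j\|\le N^{-2}\lambda_1R\qquad\text{or}\qquad\|g_j\|\le2(C_*\Lambda/N)^2\lambda_1R.$$

Since $E_k\le E_j\le\|g_j\|R/2$, the proof is complete. □

By (4.8), $O(\sqrt\kappa\log(2\kappa/(\omega\varepsilon)))$ iterations give $E_k\le\varepsilon E_0$ for $0<\varepsilon<1$. The weight $\omega$ affects only an additive term in this count, so $\limsup E_k^{1/k}\le e^{-c/\sqrt\kappa}$ from every starting point. If $g_0$ has a uniformly distributed direction, then $\omega\ge\delta^2/n$ with probability at least $1-\delta$. Bound (4.9) also covers consistent singular problems, by restriction to the range of $A$.

The order $k/\sqrt\kappa$ of the exponent cannot be improved. For each $k$ and $\kappa>1$, the CG error bound is attained on some problem (Greenbaum (1979)). On that problem, every gradient method satisfies

$$E_k\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}E_0.$$

Adding an orthogonal gradient component of norm $\|g_0\|$ with eigenvalue $\lambda_1$ makes $\omega\ge1/2$, and weakens this inequality by at most a factor 2.

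## 5. Non-quadratic functions

We now let $\alpha_k^{SD}$ be the exact minimizer of $f(x_k-\alpha g_k)$, for a function $f$ of the following kind.

**ASSUMPTION 2** The function $f$ is in $C^2(\mathbb R^n)$. The eigenvalues of $\nabla^2f(x)$ lie in a fixed interval $[\mu,L]\subset(0,\infty)$, and $\nabla^2f$ is Lipschitz continuous near the minimizer $x^*$.

Over-relaxation need not decrease such a function, so we add a safeguard. The step of Algorithm 1 is accepted if

$$f(x_k)-f(x_k-\theta_k\alpha_k^{SD}g_k)\ge\tfrac12\theta_k(2-\theta_k)\big[f(x_k)-f(x_k-\alpha_k^{SD}g_k)\big]. \tag{5.1}$$

Otherwise the step $\alpha_k^{SD}$ is taken. In either case the list of nodes advances by one place.

**THEOREM 5.1** Let Assumption 2 hold, and let $\kappa$ be the condition number of $A=\nabla^2f(x^*)$. From any starting point, the safeguarded SDO method with $N_i=i$ decreases $f$ at every iteration. Unless it reaches $x^*$ in finitely many steps, (5.1) fails only finitely often, and

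$$\limsup_{k\to\infty}E_k^{1/k}\le e^{-c/\sqrt\kappa},$$

with an absolute constant $c>0$.

*Proof.* Assume that no gradient vanishes. In this proof, $C$ and $\gamma>0$ may depend on $f$ and $x_0$.

*Step 1: reduction to a perturbed quadratic iteration.* An exact line search decreases $f$ by at least $\|g_k\|^2/(2L)\ge(\mu/L)E_k$. Every step thus decreases $f$, and a step with $\tau_k=1/2$ decreases it by at least $(4/9)(\mu/L)E_k$. At least two thirds of the first $k$ steps are of this kind, so $\|g_k\|$ tends to zero exponentially.

The cycle with parameter $N$ starts at iteration $3N(N-1)$. For large $k$ we therefore have $N^2\le k$, and

$$\theta_k-1\ge\frac1{4k},\qquad\theta_k(2-\theta_k)\ge\frac1{4k}. \tag{5.2}$$

Let $m(g)=g^TAg/g^Tg$. Taylor expansion gives $\alpha_k^{SD}=1/m(g_k)+O(\|g_k\|)$ and, uniformly for $\theta\in[1,2]$,

$$f(x_k)-f(x_k-\theta\alpha_k^{SD}g_k)=\theta(2-\theta)\frac{\|g_k\|^2}{2m(g_k)}+O(\|g_k\|^3).$$

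By (5.2), condition (5.1) holds for all large $k$. For these $k$,

$$g_{k+1}=G_k(g_k)+O(\|g_k\|^2),\qquad G_k(g)=g-\theta_k\frac{Ag}{m(g)},\qquad G_k(0)=0.$$

The maps $G_k$ are homogeneous of degree one and smooth away from 0. They have a common Lipschitz constant $L_0\ge1$.

Let $\bar\lambda$ be the largest eigenvalue of $A$ such that $\limsup k^{-1}\log\nu_k(\{\bar\lambda\})=0$. It exists because the weights sum to 1. Let $h_k$ be the projection of $g_k$ onto the eigenspaces with eigenvalues at most $\bar\lambda$. The larger eigenvalues have exponentially small weights. Hence, for some $\gamma>0$ and all large $k$,

$$\|g_k\|\le2\|h_k\|,\qquad\|h_{k+1}-G_k(h_k)\|\le e^{-\gamma k}\|h_k\|. \tag{5.3}$$

*Step 2: the weight of $\bar\lambda$.* Write $h^\lambda$ for the eigencomponents of a vector $h$, and let $q(h)=\|h^{\bar\lambda}\|^2/\|h\|^2$. We claim that $q(h_k)\ge1/(Ck)$ for large $k$. This is clear if $\bar\lambda$ is the smallest eigenvalue. Otherwise let $\Delta$ be its distance to the next smaller one, and put

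$$R(h)=\sum_{\lambda<\bar\lambda}\frac{\|h^\lambda\|^2}{(\bar\lambda-\lambda)\|h^{\bar\lambda}\|^2},\qquad\text{so that}\qquad\Delta R(h)\le\frac1{q(h)}\le1+\bar\lambda R(h).$$

Let $h=h_k$ have $q(h)>0$, and let $\alpha=1/\beta=\theta_k/m(h)$. We have

$$\sum_{\lambda<\bar\lambda}\alpha(2-\alpha\lambda-\alpha\bar\lambda)\|h^\lambda\|^2=\alpha(2-\theta_k-\alpha\bar\lambda)\|h\|^2+2\alpha(\alpha\bar\lambda-1)\|h^{\bar\lambda}\|^2.$$

Together with (2.3) and $\theta_k\ge1$, this gives

$$R(G_k(h))\le R(h)+\frac{2-1/q(h)}{\bar\lambda-\beta}.$$

By (5.2), $\bar\lambda/(8k)\le\bar\lambda-\beta\le\bar\lambda$. Distinguishing whether or not $R(h)\ge4/\Delta$, we obtain

$$R(G_k(h))\le\max\Big\{\Big(1-\frac{\Delta}{2\bar\lambda}\Big)R(h),\ Ck\Big\}. \tag{5.4}$$

Suppose that $R(h_k)\le e^{\gamma k}$. The $\bar\lambda$-component of $G_k(h_k)$ has norm at least $(\theta_k-1)\sqrt{q(h_k)}\,\|h_k\|$. Relative to this norm, the error in (5.3) is at most $\epsilon_k=Cke^{-\gamma k/2}$. Hence

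$$\sqrt{R(h_{k+1})}\le\frac{\sqrt{R(G_k(h_k))}+\epsilon_k/\sqrt\Delta}{1-\epsilon_k}.$$

For large $k$, (5.4) now yields $R(h_{k+1})\le\max\{\sigma R(h_k),Ck\}$ with a fixed $\sigma<1$. In particular, $R(h_{k+1})\le e^{\gamma(k+1)}$.

By the choice of $\bar\lambda$, the inequality $R(h_k)\le e^{\gamma k}$ holds for arbitrarily large $k$. Induction from such an index shows that $R(h_k)\le Ck$ eventually, which proves the claim.

*Step 3: progress in a cycle.* Let $k=3N(N-1)$, with $N$ large. Consider the exact quadratic cycle

$$\hat h_0=h_k,\qquad\hat h_{j+1}=G_{k+j}(\hat h_j),$$

in the subspace with largest eigenvalue $\bar\lambda$. By Step 2, Proposition 4.1 applies with $\Lambda=N/(2C_*\sqrt\kappa)$. Its second alternative is impossible, so $\|\hat h_j\|^2\le e^{-\Lambda}\|h_k\|^2$ for some $j\le6N$.

Monotonicity and Assumption 2 give $\|g_{k+i}\|\le C\|g_k\|$ for all $i\ge0$. By (5.3), for large $N$,

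$$\|h_{k+j}-\hat h_j\|\le CNL_0^{6N}e^{-3\gamma N(N-1)}\|g_k\|\le e^{-\Lambda}\|g_k\|.$$

Thus $\|g_{k+j}\|^2\le Ce^{-\Lambda}\|g_k\|^2$, and monotonicity gives

$$E_{k+6N}\le C\exp\Big(-\frac{N}{2C_*\sqrt\kappa}\Big)E_k.$$

The first $k$ iterations contain $O(\sqrt k)$ cycles, each of length $O(\sqrt k)$. Multiplying the estimates, we find

$$\log E_k\le-\frac{k}{12C_*\sqrt\kappa}+O(\sqrt k),$$

which proves the theorem. □

These results give a precise form to the suggestion of De Asmundis *et al.* (2013): on quadratics, prescribed over-relaxation of the Cauchy step is enough to reach the order $\sqrt\kappa$ without giving up descent.

The analysis has several limits. Its constants have not been optimized, and we report no numerical experiments. Theorem 5.1 is asymptotic, and gives no iteration bound uniform over the functions considered. We also do not know whether another prescribed sequence can achieve (4.8) without the dependence on $\omega$.

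Finally, all statements concern exact arithmetic. The ordering (1.3) first makes interior eigencomponents exponentially small in $N$ and later amplifies them, so rounding errors should be expected to spoil the acceleration in long cycles. For Chebyshev steps this difficulty is cured by reordering the nodes (Lebedev & Finogenov (1971)). Finding a stable ordering that the Cauchy step can still follow is the natural next problem.

## References

AKAIKE, H. (1959) On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Stat. Math.*, **11**, 1–16.

BARZILAI, J. & BORWEIN, J. M. (1988) Two-point step size gradient methods. *IMA J. Numer. Anal.*, **8**, 141–148.

CAUCHY, A. (1847) Méthode générale pour la résolution des systèmes d'équations simultanées. *C. R. Acad. Sci. Paris*, **25**, 536–538.

DAI, Y.-H. & YUAN, Y.-X. (2003) Alternate minimization gradient method. *IMA J. Numer. Anal.*, **23**, 377–393.

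DE ASMUNDIS, R., DI SERAFINO, D., RICCIO, F. & TORALDO, G. (2013) On spectral properties of steepest descent methods. *IMA J. Numer. Anal.*, **33**, 1416–1435.

VAN DEN DOEL, K. & ASCHER, U. (2012) The chaotic nature of faster gradient descent methods. *J. Sci. Comput.*, **51**, 560–581.

GONZAGA, C. C. (2016) On the worst case performance of the steepest descent algorithm for quadratic functions. *Math. Program.*, **160**, 307–320.

GREENBAUM, A. (1979) Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, **33**, 181–193.

KALOUSEK, Z. (2017) Steepest descent method with random step lengths. *Found. Comput. Math.*, **17**, 359–422.

LEBEDEV, V. I. & FINOGENOV, S. A. (1971) Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.*, **11**, 155–170.

LI, D. & SUN, R. (2021) On a faster R-linear convergence rate of the Barzilai–Borwein method. arXiv:2101.00205.

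NOCEDAL, J., SARTENAER, A. & ZHU, C. (2002) On the behavior of the gradient norm in the steepest descent method. *Comput. Optim. Appl.*, **22**, 5–35.

PRONZATO, L., WYNN, H. P. & ZHIGLJAVSKY, A. (2000) *Dynamical Search*. Chapman & Hall/CRC.

PRONZATO, L. & ZHIGLJAVSKY, A. (2011) Gradient algorithms for quadratic optimization with fast convergence rates. *Comput. Optim. Appl.*, **50**, 597–617.

RAYDAN, M. & SVAITER, B. F. (2002) Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.*, **21**, 155–167.

YANG, S. & YUAN, Y.-X. (2026) The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839.

YOUNG, D. (1953) On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, **32**, 243–255.
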